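# A Short Proof of the Convergence Rates of Single Loop Iterative Differentiation for Bi-Level Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop methods for bilevel optimization use hypergradients whose error depends on the whole history of the iteration. Yu, Li and Huang obtained convergence rates for the iterates of one such method, ES-ITDM, by applying the Kurdyka-Łojasiewicz (KL) inequality to a potential function of four variables. We give a short, self-contained proof that needs no descent estimate for a potential function. It rests on an invariant cone: once the tracking error is at most half the norm of the hypergradient, it stays so. Inside the cone, the method is gradient descent with relative error. Outside it, the error decays geometrically. The proof uses the KL property of the objective only, and gives an explicit sublinear rate. We also show by counterexamples that two hypotheses used implicitly in the original proof are necessary.

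## 1 Introduction

Hyperparameter tuning and meta-learning lead to problems in which the objective depends on the minimizer of a second problem:

$$\min_{x\in\mathbb R^n} f(x):=F(x,y(x)),\qquad y(x):=\operatorname*{arg\,min}_{y\in\mathbb R^m}G(x,y). \tag{1}$$

Here $G(x,\cdot)$ is strongly convex and $f$ may be nonconvex. Evaluating $\nabla f(x)$ requires both $y(x)$ and its Jacobian. Iterative differentiation (ITD) approximates them by running and differentiating a lower-level solver (Franceschi et al., 2017). The method ES-ITDM of Yu, Li & Huang (2024), cited below as YLH, updates each approximation only once per update of $x$.

The main convergence result of YLH is their Theorem 2. It states that the iterates converge finitely, linearly or sublinearly, according to the KL exponent of a potential function $H$. The potential is introduced because an inexact hypergradient need not be a descent direction for $f$. Most of the proof goes into showing that $H$ decreases and bounding its subgradients.

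We show that this work can be avoided. Either $f$ itself eventually decreases at every step, or the iterates converge linearly for an elementary reason.

### 1.1 Main Contributions

- We prove this dichotomy (Theorem 1) in a few lines, from the triangle inequality and the descent lemma.
- We deduce the rate theorem of YLH (Theorem 2). The complete proof is in Appendices A and B. It uses no lemma of YLH and no abstract KL convergence theorem.
- We make explicit two hypotheses without which the printed statement is false (Remark 1).

The stochastic method of YLH is the subject of a separate theorem and is not considered here.

Table 1: Ingredients of the two proofs.

| | YLH | This paper |
|---|---|---|
| Regularity of $y$, its Jacobian and $\nabla f$ | Separate lemmas, partly quoted | By-product of one contraction |
| Error estimates | Squared, with three Young parameters | Triangle inequality |
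| Function shown to decrease | $H$ | $f$ |
| Subgradients of $H$ at the iterates | Estimated | Not needed |
| KL inequality | Uniform on the accumulation set | Used at one point |
| Final rate calculation | Referred to the literature | Included |

## 2 Related Work

**Single Loop Bilevel Methods.** Estimates such as (9) below are known as tracking inequalities (Suonperä & Valkonen, 2024). Dizon & Valkonen (2024) use them to treat single-loop schemes as inexact gradient methods with summable additive errors. Zhou et al. (2026) work with unsquared, weighted error norms for approximate implicit differentiation, and bound the error by a discounted sum of past gradients. Our Lemma 1 is of the same kind. The difference lies in the next step, where we bound the error by the current gradient alone.

The pattern "an invariant cone, with contraction outside it" is borrowed from the squeezing arguments for inertial manifolds (Foias et al., 1988; Robinson, 2001). We are not aware of an earlier use of it for single-loop bilevel methods.

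**Sequential Convergence Analysis.** YLH follow the KL framework of Attouch & Bolte (2009) and Bolte et al. (2014). We know of no other earlier proof of their theorem. Related KL analyses cover gradient descent-ascent (Chen et al., 2021) and a double-loop bilevel method (Chen et al., 2023). For minimax problems, Ma et al. (2026, Theorem 3.14) transfer the KL property between a potential and the value function. We use the easy direction of such a transfer.

Our Lemma 2 is the classical discrete Łojasiewicz argument (Absil et al., 2005; Attouch & Bolte, 2009; Frankel et al., 2014), which we reprove. Khanh et al. (2023) give KL rates for gradient methods with relative error. The incompatibility of small KL exponents with smoothness is also known; see Bento et al. (2024).

## 3 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The mixed Hessian $\nabla_{xy}G$ is an $n\times m$ matrix. A function is level-bounded if all its sublevel sets are bounded.

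The limiting subdifferential of $h$ is denoted by $\partial h$ (Rockafellar & Wets, 1998). It equals $\{\nabla h\}$ when $h$ is $C^1$. By definition, $\partial h(z)$ contains every $\xi$ such that $h(z')\ge h(z)+\langle\xi,z'-z\rangle+o(\|z'-z\|)$ as $z'\to z$.

One constant $M>0$ serves for both of the following assumptions.

**Assumption 1.** *$F$ is $C^1$ and $\|\nabla_yF\|\le M$. The maps $\nabla_xF$ and $\nabla_yF$ are $M$-Lipschitz in $x$ and in $y$.*

**Assumption 2.** *$G$ is $C^2$, $\|\nabla_{xy}G\|\le M$, and $\mu_GI\preceq\nabla_{yy}G\preceq L_GI$ with $\mu_G>0$. The maps $\nabla_{xy}G$ and $\nabla_{yy}G$ are $M$-Lipschitz in $x$ and in $y$.*

The implicit function theorem, applied to $\nabla_yG(x,y(x))=0$, shows that $y(\cdot)$ is $C^1$. Its transposed Jacobian $J(x)$ and the hypergradient are

$$J(x)=-\nabla_{xy}G\,(\nabla_{yy}G)^{-1},\qquad \nabla f(x)=\nabla_xF+J(x)\nabla_yF, \tag{2}$$

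with the derivatives evaluated at $(x,y(x))$. In particular, $\|J(x)\|\le M/\mu_G$.

## 4 The Single Loop ITD Method for Problem (1)

We combine the two auxiliary variables into $w=(y,J)\in\mathbb R^m\times\mathbb R^{n\times m}$ and put $w(x):=(y(x),J(x))$. Define $T=(T_1,T_2)$ and $D$ by

$$\begin{aligned}
T_1(x,w)&:=y-\alpha\nabla_yG(x,y),\\
T_2(x,w)&:=J\big(I-\gamma\nabla_{yy}G(x,y)\big)-\gamma\nabla_{xy}G(x,y),\\
D(x,w)&:=\nabla_xF(x,y)+J\nabla_yF(x,y).
\end{aligned}$$

By (2), we have $T(x,w(x))=w(x)$ and $D(x,w(x))=\nabla f(x)$.

**Algorithm 1** (ES-ITDM; Algorithm 2 of YLH). Given $\alpha,\beta,\gamma>0$ and any $x^0$ and $w^0=(y^0,J^0)$, iterate

$$w^{l+1}=T(x^l,w^l),\qquad x^{l+1}=x^l-\beta D(x^l,w^{l+1}).$$

Let $\alpha,\gamma\in(0,2/L_G)$. Lemma 1 in Appendix A constructs a norm $|\cdot|$ on the $w$-space and constants $q\in(0,1)$ and $L>0$. In this norm, $T(x,\cdot)$ shrinks the distance to $w(x)$ by the factor $q$. The norm and the constants are explicit and depend only on $M,\mu_G,L_G,\alpha,\gamma$.

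## 5 Convergence Analysis

The analysis involves three scalars: the tracking error, the gradient norm and the step length,

$$e_l:=|w^{l+1}-w(x^l)|,\qquad g_l:=\|\nabla f(x^l)\|,\qquad s_l:=\|x^{l+1}-x^l\|.$$

We begin with the dichotomy.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with $\alpha,\gamma\in(0,2/L_G)$ and $0<\beta\le\frac{1-q}{6L}$. Then one of the following holds.*

*(a) For all $l$,*

$$g_l<2e_l,\qquad s_l\le3\beta e_l,\qquad e_{l+1}\le\tfrac{1+q}{2}\,e_l.$$

*(b) For all large $l$,*

$$2e_l\le g_l,\qquad s_l\le\tfrac32\beta g_l,\qquad f(x^{l+1})\le f(x^l)-\tfrac\beta4g_l^2.$$

This already identifies the accumulation points.

**Corollary 1.** *In the setting of Theorem 1, let $F$ be level-bounded. Then $\{x^l\}$ is bounded, and every accumulation point of $\{(x^l,w^l)\}$ has the form $(x^*,w(x^*))$ with $\nabla f(x^*)=0$.*

For convergence of the whole sequence, we recall the KL property.

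**Definition 1 (KL function).** *A continuous function $h$ is a KL function with exponent $\vartheta\in[0,1)$ if, for every $\hat z$ with $\partial h(\hat z)\neq\emptyset$, there are $a,a_0,\epsilon>0$ such that*

$$\operatorname{dist}(0,\partial h(z))\ge a_0\big(h(z)-h(\hat z)\big)^\vartheta$$

*whenever $\|z-\hat z\|<\epsilon$ and $0<h(z)-h(\hat z)<a$.*

YLH impose this property on

$$H(x,x',y,J):=f(x)+\Delta\|x-x'\|^2+\|y(x)-y\|^2+\|J(x)-J\|^2,\qquad\Delta>0.$$

Below, $H$ appears only as a hypothesis.

**Theorem 2.** *In the setting of Theorem 1, let $F$ be level-bounded. Suppose that $H$, for some $\Delta>0$, is a KL function with exponent $\vartheta$, or merely that $f$ is one. Then $(x^l,y^l,J^{l+1})$ converges to a point $(x^*,y(x^*),J(x^*))$ with $\nabla f(x^*)=0$. Moreover:*

*(i) if $\vartheta=0$, the convergence is finite;*

*(ii) if $\vartheta\in(0,\frac12]$, the distance to the limit is $O(\rho^l)$ for some $\rho\in(0,1)$;*

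*(iii) if $\vartheta\in(\frac12,1)$, the distance to the limit is $O\big(l^{-(1-\vartheta)/(2\vartheta-1)}\big)$.*

We keep item (i) to match the original statement. The proof shows that its hypothesis is never met, here or in YLH.

**Remark 1 (Hypotheses).** YLH state their theorem for $\alpha<1/\mu_G$, and do not list the Lipschitz continuity of $\nabla_xF$ in $x$. However, their inequality (21) uses that the lower-level step is a contraction, and their Lemma 1 asserts that $\nabla f$ is Lipschitz. These two claims require $\alpha<2/L_G$ and the omitted Lipschitz condition, respectively. Appendix C.1 shows that the theorem itself fails without either one. All our other assumptions on $F$ and $G$ follow from theirs, and we do not need $F$ to be Lipschitz.

**Remark 2 (Stepsizes).** In YLH, the parameters $\beta,\gamma,\Delta$ come from an existence statement, their Theorem 1, which says that they can be chosen to make $H$ decrease. Theorem 2 above holds for every $\gamma<2/L_G$, every $\Delta>0$ and every small $\beta$. Appendix C.2 checks that this range contains such a choice, and that the rates persist for every other such choice. That appendix is not used in the proof of Theorem 2.

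## 6 Conclusions

For small upper-level stepsizes, ES-ITDM either converges linearly or eventually becomes a gradient method with relative error at most one half. Its convergence rates therefore follow from the Łojasiewicz inequality for the objective. The algorithm enters only through Lemma 1, so the argument applies to any single-loop scheme that satisfies the same estimates.

## A Additional Preliminaries

**Lemma 1.** *Let Assumptions 1 and 2 hold and let $\alpha,\gamma\in(0,2/L_G)$. There are a norm $|\cdot|$ and constants $q\in(0,1)$, $L>0$ such that $w(\cdot)$ and $\nabla f$ are $L$-Lipschitz and, for all $x$ and $w$,*

$$|T(x,w)-w(x)|\le q\,|w-w(x)|,\qquad \|D(x,w)-\nabla f(x)\|\le|w-w(x)|. \tag{3}$$

*Proof.* The operator norm of $I-t\nabla_{yy}G$ is at most $p_t:=\max\{|1-t\mu_G|,|1-tL_G|\}$. Put $p:=\max\{p_\alpha,p_\gamma\}<1$ and $K:=M+M^2/\mu_G$.

Fix $x$, $x'$ and $w'=(y',J')$, and let

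$$s:=\|x'-x\|,\qquad u:=\|y'-y(x)\|,\qquad v:=\|J'-J(x)\|.$$

For a map $\Phi$, write $[\Phi]:=\Phi(x',y')-\Phi(x,y(x))$. Since $T_2(x,w(x))=J(x)$ and $D(x,w(x))=\nabla f(x)$,

$$\begin{aligned}
T_2(x',w')-J(x)&=(J'-J(x))\big(I-\gamma\nabla_{yy}G(x',y')\big)-\gamma J(x)[\nabla_{yy}G]-\gamma[\nabla_{xy}G],\\
D(x',w')-\nabla f(x)&=(J'-J(x))\nabla_yF(x',y')+J(x)[\nabla_yF]+[\nabla_xF].
\end{aligned}$$

Each bracket has norm at most $M(u+s)$. Also, $T_1$ is $p_\alpha$-Lipschitz in $y$ and $\alpha M$-Lipschitz in $x$. Hence

$$\|T_1(x',w')-y(x)\|\le p_\alpha u+\alpha Ms, \tag{4}$$

$$\|T_2(x',w')-J(x)\|\le p_\gamma v+\gamma K(u+s), \tag{5}$$

$$\|D(x',w')-\nabla f(x)\|\le Mv+K(u+s). \tag{6}$$

Now set

$$q:=\frac{1+p}2,\qquad \lambda:=K+\frac{\gamma MK}{q-p},\qquad |(y,J)|:=\lambda\|y\|+M\|J\|,\qquad A:=M(\alpha\lambda+\gamma K).$$

Then $p\lambda+\gamma MK\le q\lambda$ and $K\le\lambda$, so (4)–(6) give

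$$|T(x',w')-w(x)|\le q\,|w'-w(x)|+As, \tag{7}$$

$$\|D(x',w')-\nabla f(x)\|\le|w'-w(x)|+Ks. \tag{8}$$

Taking $x'=x$ proves (3). Taking $w'=w(x')$ instead, (7) gives $|w(x')-w(x)|\le As/(1-q)$. Then (8) gives $\|\nabla f(x')-\nabla f(x)\|\le Ls$ with $L:=K+A/(1-q)$. □

## B Proofs for the Results in Section 5

### B.1 Proof of Theorem 1

By Lemma 1, $e_{l+1}\le q\,|w^{l+1}-w(x^{l+1})|\le q(e_l+Ls_l)$, and the direction $D(x^l,w^{l+1})$ is within $e_l$ of $\nabla f(x^l)$. Since $\nabla f$ is $L$-Lipschitz, we obtain

$$e_{l+1}\le qe_l+Ls_l,\qquad g_{l+1}\ge g_l-Ls_l,\qquad s_l\le\beta(g_l+e_l). \tag{9}$$

Suppose that $g_l<2e_l$ for all $l$. Then $s_l\le3\beta e_l$ and $e_{l+1}\le(q+3L\beta)e_l\le\frac{1+q}2e_l$. This is (a).

Otherwise, $2e_l\le g_l$ for some $l$. For any such $l$ we have $s_l\le\frac32\beta g_l$, and therefore

$$g_{l+1}-2e_{l+1}\ \ge\ g_l-2qe_l-3Ls_l\ \ge\ \big(1-q-\tfrac92L\beta\big)g_l\ \ge\ 0.$$

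Thus $2e_l\le g_l$ holds at all later indices. At these indices, the descent lemma and $L\beta\le\frac16$ give

$$f(x^{l+1})-f(x^l)\le-\beta g_l(g_l-e_l)+\tfrac L2s_l^2\le-\big(\tfrac12-\tfrac98L\beta\big)\beta g_l^2\le-\tfrac\beta4g_l^2.$$

This is (b). □

### B.2 Proof of Corollary 1

The function $f$ is continuous and inherits level-boundedness from $F$, so it is bounded below. In case (a), $e_l$, $g_l$ and $s_l$ decay geometrically, so $\{x^l\}$ converges. In case (b), $\{x^l\}$ stays in a sublevel set of $f$ and $\sum_l g_l^2<\infty$. In both cases $\{x^l\}$ is bounded and $e_l,g_l,s_l\to0$. Since $|w^l-w(x^l)|\le e_{l-1}+Ls_{l-1}$, the claim follows by continuity. □

### B.3 Proof of Theorem 2

We first give the classical Łojasiewicz argument in the form we need.

**Lemma 2.** *Let $x^*$ be an accumulation point of a sequence $\{x^l\}\subset\mathbb R^n$. Let $d_l,r_l\ge0$ with $r_l\to0$, and let $\vartheta,c\in(0,1)$ and $\epsilon>0$. Suppose that, for all large $l$,*

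$$c\|x^{l+1}-x^l\|\le d_l,\qquad c\,d_l^2\le r_l-r_{l+1},\qquad c\,r_l^\vartheta\le d_l\ \text{ if }\ \|x^l-x^*\|<\epsilon.$$

*Then $\|x^l-x^*\|+d_l$ is $O(\rho^l)$ for some $\rho<1$ if $\vartheta\le\frac12$, and is $O\big(l^{-(1-\vartheta)/(2\vartheta-1)}\big)$ if $\vartheta>\frac12$.*

*Proof.* Discard finitely many terms so that the hypotheses hold for all $l$. If some $r_l$ is zero, then $d_k=0$ and $x^k=x^*$ for all $k\ge l$. So assume that all $r_l>0$, and put $t_l:=r_l^{1-\vartheta}/((1-\vartheta)c^3)$.

If $\|x^l-x^*\|<\epsilon$, the concavity of $r\mapsto r^{1-\vartheta}$ gives

$$t_l-t_{l+1}\ \ge\ \frac{r_l-r_{l+1}}{c^3r_l^\vartheta}\ \ge\ \frac{d_l}{c}\ \ge\ \|x^{l+1}-x^l\|. \tag{10}$$

So $\|x^l-x^*\|+t_l$ does not increase at such an index. This quantity tends to zero along a subsequence, so it falls below $\epsilon$ and then stays there. Hence (10) holds for all large $l$. Summing (10) gives $\|x^l-x^*\|\le t_l$, and (10) also gives $d_l\le ct_l$.

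It remains to estimate $r_l$. For large $l$ we have $r_l\le1$ and $r_l-r_{l+1}\ge c^3r_l^{2\vartheta}$. If $\vartheta\le\frac12$, this yields $r_{l+1}\le(1-c^3)r_l$. If $\vartheta>\frac12$, the convexity of $r\mapsto r^{1-2\vartheta}$ yields

$$r_{l+1}^{1-2\vartheta}-r_l^{1-2\vartheta}\ge(2\vartheta-1)\,r_l^{-2\vartheta}(r_l-r_{l+1})\ge(2\vartheta-1)c^3,$$

so $r_l=O(l^{-1/(2\vartheta-1)})$. In both cases $t_l$ has the stated order. □

*Proof of Theorem 2.* First we pass from $H$ to $f$. We have $H(x,x',y,J)\ge f(x)$ everywhere, with equality at $Z(x):=(x,x,y(x),J(x))$. Therefore $(\nabla f(x),0,0,0)\in\partial H(Z(x))$, and

$$\|\nabla f(x)\|\ge\operatorname{dist}\big(0,\partial H(Z(x))\big).$$

As $Z$ is continuous, the KL inequality for $H$ at $Z(\hat x)$ implies the one for $f$ at $\hat x$. So $f$ is a KL function with exponent $\vartheta$ under either hypothesis.

Next, the set of minimizers of $f$ is nonempty and compact, so it has a boundary point $\hat x$. There are points $x\to\hat x$ with $f(x)>f(\hat x)$, and $\nabla f(x)\to0$ along them. This rules out $\vartheta=0$, so (i) holds vacuously.

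Now let $\vartheta>0$. Since

$$|w^{l+1}-w(x^*)|\le e_l+L\|x^l-x^*\|,$$

it suffices to find $x^*$ such that $\|x^l-x^*\|+e_l+g_l$ tends to zero at the stated rate.

In case (a) of Theorem 1, $e_l$, $g_l$ and $s_l$ decay geometrically. Hence $x^l$ converges linearly to some $x^*$, which suffices for both (ii) and (iii).

In case (b), take an accumulation point $x^*$ of $\{x^l\}$, which exists by Corollary 1. Since $f(x^l)$ is eventually nonincreasing, $r_l:=f(x^l)-f(x^*)$ eventually decreases to zero. Apply Lemma 2 to the tail of the sequence, with $d_l:=g_l$ and a small $c$. Its first two hypotheses are in (b), and the third is the KL inequality for $f$ at $x^*$. Since $e_l\le g_l/2$, the proof is complete. □

## C Additional Details on the Original Statement

### C.1 The two hypotheses in Remark 1 are necessary

**The lower-level stepsize.** Let $n=1$, $m=2$, and

$$F=\sqrt{1+x^2+\|y\|^2},\qquad G=\tfrac12(y_1^2+4y_2^2).$$

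Then $\mu_G=1$, $L_G=4$ and $y_2^l=(1-4\alpha)^ly_2^0$. If $2/L_G\le\alpha<1/\mu_G$ and $y_2^0\ne0$, the iterates do not converge, whatever $\beta$ and $\gamma$ are.

**Lipschitz continuity of $\nabla_xF$ in $x$.** Let $n=m=1$, $y^0=J^0=0$, and

$$F=\varphi(x)+\sqrt{1+y^2},\qquad \varphi(x):=(1+|x|^{3/2})^{2/3},\qquad G=\tfrac12y^2.$$

The method reduces to $x^{l+1}=x^l-\beta\varphi'(x^l)$. The ratio $\varphi'(t)/t=t^{-1/2}(1+t^{3/2})^{-1/3}$ takes every positive value on $(0,\infty)$. So for every $\beta>0$ there is $t>0$ with $\beta\varphi'(t)=2t$, and $x^0=t$ gives $x^l=(-1)^lt$.

Both examples satisfy the assumptions printed in YLH. In particular, $F$ is Lipschitz, level-bounded and bounded below. For the KL hypothesis, note that $y(x)=0$ and $J(x)=0$. Thus $H$ is convex and $C^1$, its only critical point is $0$, and it grows at least quadratically near $0$. For $Z$ near $0$, it follows that

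$$H(Z)-H(0)\le\|\nabla H(Z)\|\,\|Z\|\le C\|\nabla H(Z)\|\sqrt{H(Z)-H(0)}.$$

The KL inequality is automatic at noncritical points. Hence $H$ is a KL function with exponent $\frac12$ for every $\Delta>0$.

### C.2 Stepsizes defined through the potential function

Let $E_l$ be the unweighted Euclidean norm of $w^{l+1}-w(x^l)$, and put $W_l:=f(x^l)+E_l^2$. After cancelling $\Delta\|x^l-x^{l-1}\|^2$, the descent inequality in Theorem 1 of YLH reads

$$W_{l+1}\le W_l-\Delta s_l^2-\delta E_l^2. \tag{11}$$

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

*(a) Let $\alpha\in(0,2/L_G)$, $\Delta>0$ and $0<\gamma<\min\{1/L_G,\ \mu_G(1-p_\alpha^2)/K^2\}$. There is $\delta\in(0,1)$ such that (11) holds for all sufficiently small $\beta$.*

*(b) Theorem 2 remains true if its stepsize conditions are replaced by the assumption that (11) holds for some $\Delta,\delta>0$.*

*Proof.* (a) Here $p_\gamma=1-\gamma\mu_G$. The convexity of the square gives

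$$(p_\gamma v+\gamma Ku)^2\le p_\gamma v^2+\gamma K^2u^2/\mu_G.$$

By (4) and (5) with $s=0$, the map $T(x,\cdot)$ therefore shrinks the Euclidean distance to $w(x)$ by the factor

$$\kappa:=\max\{p_\alpha^2+\gamma K^2/\mu_G,\ p_\gamma\}^{1/2}<1.$$

Hence $E_{l+1}\le\kappa E_l+Cs_l$ and $e_l\le CE_l$, for a constant $C$ independent of $\beta$. Put $\delta:=(1-\kappa)/2$. Convexity and the descent lemma give

$$E_{l+1}^2\le\kappa E_l^2+\frac{C^2}{2\delta}s_l^2,\qquad f(x^{l+1})\le f(x^l)-\Big(\frac1\beta-\frac L2\Big)s_l^2+CE_ls_l.$$

Add these and use $CE_ls_l\le\delta E_l^2+\frac{C^2}{4\delta}s_l^2$. This proves (11) whenever $\frac1\beta\ge\Delta+\frac L2+\frac{3C^2}{4\delta}$.

(b) As in Appendix B.3, $f$ is a KL function with exponent $\vartheta>0$. It is then also one with exponent $\max\{\vartheta,\frac12\}$, so we may assume $\vartheta\ge\frac12$.

Put $d_l:=s_l+E_l$. By (11),

$$W_l-W_{l+1}\ge\tfrac12\min\{\Delta,\delta\}\,d_l^2.$$

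Since $W_l\ge f(x^l)\ge\min f$, the sequence $\{x^l\}$ is bounded and $d_l\to0$. For an accumulation point $x^*$, it follows that $r_l:=W_l-f(x^*)$ decreases to zero.

By (6), $g_l\le s_l/\beta+(M+K)E_l=O(d_l)$. For large $l$ with $x^l$ near $x^*$, the KL inequality gives $f(x^l)-f(x^*)\le(g_l/a_0)^{1/\vartheta}$; this is trivial when the left side is nonpositive. Thus

$$r_l\le(g_l/a_0)^{1/\vartheta}+d_l^2=O\big(d_l^{1/\vartheta}\big).$$

Lemma 2 now gives the stated rates for $\|x^l-x^*\|$, $E_l$ and $g_l$. The Lipschitz continuity of $w(\cdot)$, which does not depend on the stepsizes, transfers them to $w^l$. □
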